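# When Can the Information Bottleneck's Clusters Slide? Arithmetic Rigidity of IB Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of the Information Bottleneck (IB) equations is a collection of weighted clusters in a probability simplex. The clusters usually move when the tradeoff multiplier $\beta$ is varied. We ask when they can also move while $\beta$ is held fixed, and find that the answer is arithmetic. In a finite problem, this is possible only if $\beta$ lies in the field generated by the entries of the channel $p(y|x)$. At any other $\beta$, all the solutions, optimal or not and of any cardinality, draw their clusters from one finite set. In particular, a rational channel has finitely many clusters at every irrational $\beta$, whatever the source. No genericity is assumed.

We then determine the shapes along which optimal clusters can move. Although the IB equations are transcendental, the optimal decoders at a given $\beta$ always form a real algebraic subset of the simplex. Every non-empty algebraic subset occurs, and we characterize exactly those that occur for channels of full support. The set can be infinite only where the IB curve has a linear segment.

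## 1 Introduction

The Information Bottleneck (IB) of Tishby, Pereira and Bialek [20] asks for a concise representation $\hat X$ of an input $X$ that remains informative about a label $Y$. A finite IB problem consists of a *source* $p$ of full support on a finite alphabet $\mathcal X$, and a *channel* $W(y|x)$ from $\mathcal X$ to a finite alphabet $\mathcal Y$. The *IB curve* gives the largest $I(Y;\hat X)$ attainable under a bound on $I(X;\hat X)$, over Markov chains $Y\leftrightarrow X\leftrightarrow\hat X$. Its supporting line of slope $1/\beta$ is found by minimizing

$$\mathcal L:=I(X;\hat X)-\beta\, I(Y;\hat X),\qquad \beta>0. \tag{1}$$

A minimizer satisfies the IB equations

$$p(\hat x|x)=\frac{p(\hat x)}{Z(x,\beta)}\exp\big\{-\beta D_{KL}[W(y|x)\,\|\,p(y|\hat x)]\big\}, \tag{2}$$

where $Z$ normalizes, and the marginal $p(\hat x)$ and decoder $p(y|\hat x)$ are those induced by the encoder $p(\hat x|x)$. Following Agmon [1], we call any solution of (2) an *IB root*.

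In [1], a root is viewed as finitely many weighted points, or *clusters*, which travel through the simplex as $\beta$ varies. Their motion obeys an ordinary differential equation and can be tracked numerically. Tracking presumes that roots are isolated at a fixed $\beta$ once duplicate and massless clusters are removed. This is argued heuristically in [1, Section 5.1], by analogy with Bézout's theorem. One exception is treated there in detail: at a support-switching bifurcation, mass is exchanged among clusters that stay in place. This linear phenomenon also occurs in finite rate-distortion (RD) problems. The IB, however, is an RD problem on a *continuous* reproduction alphabet [13]. And so, we ask:

> At which values of $\beta$ can the clusters themselves move while $\beta$ stays fixed, and along which sets?

We call such motion *sliding*. For a toy example, let $X$ be uniform on $\{0,1,2\}$, let $Y$ be binary with $W(1|x)=x/2$, and take $\beta=2$. Any way of writing $p$ as a mixture of distributions $\mathrm{Bin}(2,t)$ gives a root, as can be read off Equation (4) below. This only requires $t$ to have mean $\frac12$ and variance $\frac1{12}$. Thus, two clusters can slide along

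$$t_1=\tfrac12-s,\qquad t_2=\tfrac12+\tfrac1{12s},\qquad \tfrac16\le s\le\tfrac12 .$$

This is the classical non-identifiability of binomial mixtures [19]. Erasure channels and deterministic problems are similarly degenerate [23, 14].

We show that the rationality of $\beta$ in this example is forced. After preparations in Sections 2 and 3, we prove in Section 4 that clusters can slide only if $\beta$ belongs to the field $\mathbb Q(W)$ generated by the channel's entries (Theorems 3 and 4). In Section 5, we prove that the sets of optimal decoders are precisely the non-empty real algebraic subsets of the simplex. For channels of full support, they are precisely those on which $1/\prod_y r(y)$ agrees with a polynomial (Theorems 7 and 9). For instance, a cubic oval can occur for such a channel, but an ellipse cannot.

Earlier work on the IB's solutions is mostly concerned with local bifurcations [11, 1] or with cardinality bounds [23, 5]. The latter guarantee that *some* optimal root has few clusters, but do not bound the clusters of all the roots together. Finiteness of the set of optimal reproduction points is known for compactly supported scalar sources, under squared error [10, 16] and analytic Bregman losses [24]. For the IB with a binary source, Tang and Chen [18] show that the relevant function of a cluster has at most two minimizers unless it is constant. These arguments are one-dimensional.

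The closest work in higher dimensions is that of Wang [21], who used Ax's transcendence theorem [3] to prove that a homoscedastic Gaussian mixture has finitely many critical points; see [15, 2] for general covariances. As in [21], we pass to an analytic arc of solutions and apply functional transcendence to it. The Gaussian argument relies on the exponents being rational functions of the exponentials along the arc, and gives finiteness without exception. The IB equations supply no such relation, and the toy example shows that exceptions exist. That Ax's theorem constrains powers with a sufficiently transcendental exponent is also a familiar idea [4]. To reach algebraic values such as $\beta=\sqrt2$, we combine two lemmas from Ax's proof with Galois conjugation of $\beta$ and the positivity of Fisher information. To our knowledge, neither the arithmetic restriction nor the algebraicity of optimal decoders has been observed before.

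**Notations.** $\Delta[S]$ is the probability simplex on $S$, and $H$ is entropy. We write $W_x:=W(\cdot|x)$ and $qW:=\sum_x q(x)W_x$. For vectors indexed by $\mathcal Y$, set $r^k:=\prod_y r(y)^{k(y)}$, with $0^0:=1$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. The channel may have zero entries unless stated otherwise.

## 2 The clusters of an IB problem

We rewrite the IB equations in coordinates that separate a root's clusters from their weights. We then show that a problem with infinitely many clusters has an analytic arc of roots along which they slide.

Discard the symbols $\hat x$ of zero mass, and index the rest by $j=1,\dots,T$. As in [23], an encoder amounts to a *decomposition* of the source,

$$p=\sum_{j}\mu_jq_j,\qquad \mu_j>0,\quad q_j\in\Delta[\mathcal X]. \tag{3}$$

Here $\mu_j$ is the marginal, $q_j$ is the inverse encoder, and $r_j:=q_jW$ is the decoder. A decomposition is a root if and only if there is a positive vector $c$, common to all $j$, with

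$$q_j(x)=c_x\,r_j^{\beta W_x}\qquad\text{for all }j,x. \tag{4}$$

Indeed, Bayes' rule turns (2) into (4), with $c_x=p(x)e^{\beta H(W_x)}/Z(x,\beta)$. Conversely, averaging (4) with weights $\mu_j$ forces $c_x$ to have this value.

We say that $q$ is a *cluster of $(W,p)$ at $\beta$* if it appears in some root at $\beta$, on any number of clusters. We call $\beta$ *resonant* for $W$ if, for some source $p$, there are infinitely many clusters at $\beta$.

The following observation is used several times. If $q=\sum_j\nu_jq_j$ is a distribution in the linear span of a decomposition (3), then it can be inserted into that decomposition:

$$p=\varepsilon q+\sum_j(\mu_j-\varepsilon\nu_j)q_j,\qquad \varepsilon>0\text{ small}. \tag{5}$$

A set is *definable* if it can be described by a first-order formula in real constants, arithmetic operations, inequalities and $\exp$. By Wilkie's theorem [22], a definable subset of $\mathbb R$ is a finite union of points and intervals. We need two further facts.

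* *Analytic cell decomposition* [9]. A definable set is a finite union of cells, each of which is a point or the image of a connected open subset of a Euclidean space under a real-analytic injection.
* *Uniform finiteness* [8, Chapter 3]. The finite members of a definable family of sets have bounded size.

**Lemma 1.** *Every cluster appears in a root whose inverse encoders are linearly independent, and hence in a root with $T\le|\mathcal X|$. If $(W,p)$ has infinitely many clusters at $\beta$, then there is a real-analytic arc $t\mapsto(\mu_j(t),q_j(t))_j$ of roots at $\beta$, along which each $q_j$ has constant support and some $q_j$ is non-constant.*

*Proof.* Given a root, its weight vector $\mu$ lies in the polytope $\{\nu\ge0:\sum_j\nu_jq_j=p\}$. For each $j$, some vertex therefore has $\nu_j>0$. The clusters in a vertex's support are linearly independent, and they still satisfy (4). This proves the first claim.

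If there are infinitely many clusters, then infinitely many such roots share the same $T$ and the same supports. These roots form a definable set, so it contains a non-constant analytic arc. By linear independence, the $q_j$ determine the weights. Hence they cannot all be constant along the arc. ∎

## 3 Logarithmic derivatives along a family of clusters

Equation (4) is linear in the logarithms of $q_j$ and $r_j$, while $r_j=q_jW$ is linear in the distributions themselves. To play these against each other, we differentiate not only along a family of clusters, but along every abstract derivation. Derivations preserve algebraic relations, though they need not preserve transcendental ones.

A *family* is a real-analytic map $t\mapsto(q_j(t))_{j=1}^T$ on a connected open set $U$, where each $q_j(t)\in\Delta[\mathcal X]$ has a constant support $S_j$. The decoders $r_j=q_jW$ then have constant supports $N_j$.

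Let $\mathcal M$ be the fraction field of the ring of real-analytic functions on $U$. Let $\mathcal D$ be the $\mathcal M$-vector space of all $\mathbb R$-linear derivations $\delta:\mathcal M\to\mathcal M$. It contains the partial derivatives $\partial_i$ and is closed under commutators. For a real subspace $E$, write $E_{\mathcal M}$ for its span over $\mathcal M$. Define

$$\ell(\delta):=\left(\Big(\frac{\delta q_j(x)}{q_j(x)}\Big)_{j,\;x\in S_j},\ \Big(\frac{\delta r_j(y)}{r_j(y)}\Big)_{j,\;y\in N_j}\right),\qquad L:=\ell(\mathcal D).$$

A *relation* is a real vector $\gamma$ with $\langle\gamma,\ell(\delta)\rangle=0$ for all $\delta\in\mathcal D$. Let $E$ be the orthogonal complement of the space of relations. Then $L$ is an $\mathcal M$-subspace of $E_{\mathcal M}$.

The next lemma restates two steps of Ax's argument [3]; see also [17]. Its proof is in Appendix A.

**Lemma 2.**

*(a) $E$ has a basis of rational vectors.*

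*(b) If a real matrix $A$ satisfies $A\ell(\partial_i)=0$ for all $i$, then $AL=(AE)_{\mathcal M}$.*

Write vectors indexed like $\ell(\delta)$ as pairs $(a,b)$. For $s\in\mathbb C$, define a matrix $M_s$ by

$$M_s(a,b)_{j,x}:=a_{j,x}-s\sum_{y\in N_j}W(y|x)\,b_{j,y},\qquad x\in S_j.$$

At $s=\beta$, this is the logarithmic linearization of (4). For any vector $w$ indexed by $S_j$,

$$\langle w,M_s(a,b)_j\rangle=\sum_xw(x)a_{j,x}-s\sum_y(wW)(y)\,b_{j,y}. \tag{6}$$

Since $q_j$ and $r_j$ sum to one, taking $w=q_j$ gives

$$\langle q_j,\,M_s\ell(\delta)_j\rangle=\delta(1)-s\,\delta(1)=0\qquad\text{for all }\delta\in\mathcal D. \tag{7}$$

## 4 When can IB clusters slide?

We now prove that sliding requires $\beta\in\mathbb Q(W)$. The idea is as follows. Along a sliding direction, the Fisher information in $X$ is $\beta$ times that in $Y$. Lemma 2 extends this identity to all derivations. If $\beta$ had a conjugate $s\ne\beta$ over $\mathbb Q(W)$, then some derivation would satisfy the same identity with $s$ in place of $\beta$. It cannot satisfy both.

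**Theorem 3 (Rigidity of IB roots).** *Let $t\mapsto(\mu_j(t),q_j(t))_j$ be a real-analytic arc of roots of $(W,p)$ at a fixed $\beta$, with constant supports. If $\beta\notin\mathbb Q(W)$, then every $q_j$ is constant.*

The roots need not be optimal, and the vector $c$ in (4) may vary along the arc.

*Proof.* Write $\partial=d/dt$. Suppose that some $q_j$ is non-constant, so that $\ell(\partial)\neq0$. Let $P:=(\mu_jq_j(x))_{j,\,x\in S_j}$.

Let $B$ be the space of real vectors of the form $\theta_{j,x}=\lambda_x$, and let $B_0\subset B$ consist of those with $\langle p,\lambda\rangle=0$. By (3), every $\theta\in B_{\mathcal M}$ satisfies

$$\langle P,\theta\rangle=\langle p,\lambda\rangle\qquad\text{and}\qquad\langle\delta P,\theta\rangle=0\quad\text{for all }\delta\in\mathcal D. \tag{8}$$

By (4), the function $\log q_j(x)-\beta\langle W_x,\log r_j\rangle$ is the same for all $j$ with $x\in S_j$. Differentiating gives $M_\beta\ell(\partial)\in B_{\mathcal M}$. By (7) and (8), it even lies in $(B_0)_{\mathcal M}$.

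*Step 1: an identity on all of $E$.* Choose a real matrix $\Pi_0$ with kernel $B_0$, and apply Lemma 2(b) to $\Pi_0M_\beta$. For each $e\in E$, it yields $\delta_0\in\mathcal D$ with

$$M_\beta e-M_\beta\ell(\delta_0)\in(B_0)_{\mathcal M}.$$

By (7) and (8), $P$ is orthogonal both to $M_\beta\ell(\delta_0)$ and to $(B_0)_{\mathcal M}$. Hence $\langle P,M_\beta e\rangle=0$. The vector $M_\beta e$ is constant, so applying any derivation gives

$$\langle\delta P,M_\beta e\rangle=0\qquad\text{for all }\delta\in\mathcal D,\ e\in E. \tag{9}$$

*Step 2: a rank condition over $\mathbb Q(W)$.* Let $d:=\dim_{\mathcal M}L$. Choose a rational matrix $\Pi$ with kernel $B$. By Lemma 2(a), there is a rational matrix $G$ whose columns form a basis of $E$. Lemma 2(b), applied to $\Pi M_\beta$, gives

$$\operatorname{rank}(\Pi M_\beta G)=\dim_{\mathcal M}\Pi M_\beta L<d.$$

The inequality holds because $\Pi M_\beta$ annihilates the non-zero vector $\ell(\partial)\in L$.

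*Step 3: conjugating $\beta$.* The $d\times d$ minors of $\Pi M_sG$ are polynomials in $s$ over $\mathbb Q(W)$, and they vanish at $\beta$. They have another common zero $s\in\mathbb C$. Indeed, if $\beta$ is transcendental over $\mathbb Q(W)$, then they vanish identically. Otherwise, its minimal polynomial has degree at least two, and any other root will do.

Fix such an $s\ne\beta$. Then $\Pi M_s$ has rank less than $d$ on the span of $E$ over the field $\mathcal M(i)$. This span contains the $d$-dimensional space $L+iL$. So, there are $\delta_1,\delta_2\in\mathcal D$ with

$$(a,b):=\ell(\delta_1)+i\ell(\delta_2)\neq0\qquad\text{and}\qquad\Pi M_s(a,b)=0. \tag{10}$$

*Step 4: positivity.* Put $\bar\delta:=\delta_1-i\delta_2$. Then $\bar\delta q_j(x)=q_j(x)\bar a_{j,x}$, and $(\bar\delta q_j)W=\bar\delta r_j$ has entries $r_j(y)\bar b_{j,y}$.

For any $z\in\mathbb C$, expand $\langle\bar\delta P,M_z(a,b)\rangle$ by the product rule. The terms involving $\bar\delta\mu_j$ vanish by (7). Applying (6) to the others,

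$$\langle\bar\delta P,M_z(a,b)\rangle=Q_X-z\,Q_Y,$$

where

$$Q_X:=\sum_{j,x}\mu_jq_j(x)|a_{j,x}|^2,\qquad Q_Y:=\sum_{j,y}\mu_jr_j(y)|b_{j,y}|^2 .$$

The left-hand side vanishes at $z=\beta$ by (9), since $(a,b)$ is an $\mathcal M(i)$-linear combination of vectors in $E$. It vanishes at $z=s$ by (8) and (10). As $s\ne\beta$, we get $Q_X=Q_Y=0$. Away from poles, these are sums of non-negative terms. Hence $(a,b)=0$, contradicting (10). ∎

Together with Lemma 1, this yields a statement about all the roots at once.

**Theorem 4 (Resonance is arithmetic).** *The resonant values of a channel $W$ form a finite subset of $\mathbb Q(W)$. Moreover, there is a constant $C$, depending only on $|\mathcal X|$ and $|\mathcal Y|$, such that $W$ has at most $C$ resonant values, and every problem $(W,p)$ has at most $C$ clusters at every other $\beta$.*

*Proof.* Resonant values lie in $\mathbb Q(W)$, by Lemma 1 and Theorem 3. Since only roots with $T\le|\mathcal X|$ need to be considered, the cluster sets form a definable family parametrized by $(W,p,\beta)$. By uniform finiteness, each is either infinite or of size at most some $C_1$.

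Thus, $\beta$ is resonant precisely when some source has more than $C_1$ clusters at $\beta$. This is a definable condition on $(W,\beta)$. For a fixed $W$, the resonant set is countable, so it contains no interval and is finite. Uniform finiteness bounds its size too. ∎

At a non-resonant $\beta$, the IB therefore lives on a finite reproduction alphabet, and only the weights in (3) remain to be chosen. This makes the expected isolation of roots precise.

**Corollary 5.** *Let $\beta$ be non-resonant; for example, $\beta\notin\mathbb Q(W)$. Then the roots of $(W,p)$ at $\beta$, viewed as probability distributions on the clusters, form a finite union of polytopes. A root on $T$ clusters is isolated among the roots on $T$ clusters if and only if its inverse encoders are linearly independent.*

*Proof.* Each set of clusters that satisfies (4) with a common $c$ contributes the polytope of non-negative weights solving (3). There are finitely many such sets. By finiteness, roots close to a given one have the same clusters. Their weights can differ precisely when these clusters are linearly dependent. ∎

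Two examples show the limits of these results.

First, every $\beta\ge1$ is resonant for some channel with $\mathbb Q(W)=\mathbb Q(\beta)$. Take the erasure channel that reveals $X$ with probability $1/\beta$. Then $(qW)^{\beta W_x}$ is a fixed multiple of $q(x)$, and so every decomposition is a root. In particular, a number $\beta\ge1$ is resonant for some rational channel if and only if it is rational.

Second, it is the clusters that are finite in number, and not necessarily the roots. Let $X$ be uniform on three symbols, with $W(y|x)=\frac12$ for $y\ne x$. Up to $I(X;\hat X)=\log 3$, its IB curve is linear, of irrational slope $\log\frac32/\log3$ [5, Section IV-C]. At the corresponding $\beta$ there is a continuum of optimal roots. By Theorem 4, they arise by reweighting finitely many clusters.

## 5 On the shape of optimal clusters

We turn to the second half of our question. Call a decomposition *optimal at $\beta$* if it minimizes (1), and call its clusters optimal. Denote by

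$$V_\beta:=\{qW:\ q\text{ is an optimal cluster at }\beta\}\subset\Delta[\mathcal Y]$$

the set of optimal decoders. Subsection 5.1 recalls the conditions for optimality. Subsection 5.2 derives constraints on $V_\beta$, and Subsection 5.3 shows that there are no others.

### 5.1 Optimal decoders as maximizers

For a positive vector $c$, define

$$F(r):=\sum_xc_x\,r^{\beta W_x},\qquad q_r(x):=\frac{c_x\,r^{\beta W_x}}{F(r)}, \tag{11}$$

the latter when $F(r)>0$. Call $c$ *admissible* if $F\le1$ on $\Delta[\mathcal Y]$, and then put $\Gamma:=\{q_r:F(r)=1\}$. The following is a form of the convex-envelope method of [23] and of RD's optimality conditions [6]. A proof is given in Appendix B.

**Lemma 6.**

*(a) If $c$ is admissible, then $q_rW=r$ whenever $F(r)=1$. Furthermore,*

$$\psi(q):=\beta H(qW)-H(q)-\langle\log c,q\rangle$$

*is non-negative on $\Delta[\mathcal X]$, and its zero set is $\Gamma$.*

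*(b) For every source $p$, there is an admissible $c$ such that $p$ is in the convex hull of $\Gamma$.*

*(c) For any such $c$, the optimal decompositions are those whose clusters lie in $\Gamma$. The set of optimal clusters is $\Gamma\cap\Lambda$, where $\Lambda$ is its linear span.*

### 5.2 The optimal decoders form an algebraic set

The exponents in (11) are real numbers with no arithmetic restriction. One might therefore expect $F$ to be able to attain its maximum along a transcendental curve. It cannot. Call a subset of $\Delta[\mathcal Y]$ *algebraic* if it is the zero set there of a real polynomial, and write

$$u(r):=\prod_yr(y).$$

**Theorem 7.** *For every finite IB problem and every $\beta>0$:*

*(a) $V_\beta$ is algebraic.*

*(b) If all the entries of $W$ are positive, then there is a real polynomial $h$ with $uh=1$ on $V_\beta$.*

*(c) If $V_\beta$ is infinite, then for at least two symbols $x$, the slope $1/\beta$ is a rational linear combination of the entries of the single row $W_x$.*

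*Proof.* Take $c$, $\Gamma$ and $\Lambda$ from Lemma 6. Partition the definable set $\Gamma\cap\Lambda$ by support, and then into finitely many analytic cells. Each cell is a family $q(t)$ as in Section 3, with $T=1$; a point is regarded as a constant family. Fix a cell, with decoders $r(t)$ and supports $S$ and $N$.

*Step 1: $M_\beta E=0$.* The functions $\log q(x)-\beta\langle W_x,\log r\rangle=\log c_x$ are constant, so $M_\beta\ell(\partial_i)=0$ for all $i$. By Lemma 2(b),

$$M_\beta L=(M_\beta E)_{\mathcal M}. \tag{12}$$

With (7), this gives $\langle q,M_\beta e\rangle=0$ for every $e\in E$. Applying $\delta\in\mathcal D$ gives $\langle\delta q,M_\beta e\rangle=0$. Since $\ell(\delta)\in E_{\mathcal M}$, it follows that

$$\langle\delta q,M_\beta\ell(\delta)\rangle=0. \tag{13}$$

Fix $t$ away from the poles of $\delta q$. On zero-sum vectors $w,v\in\mathbb R^S$, the Hessian of $\psi$ at $q(t)$ is

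$$\mathcal H(w,v)=\sum_{x\in S}\frac{w(x)v(x)}{q(x)}-\beta\sum_{y\in N}\frac{(wW)(y)\,(vW)(y)}{r(y)}.$$

It is positive semi-definite, because $q(t)$ minimizes $\psi$ and is interior to $\Delta[S]$. The vector $\delta q$ sums to zero, and by (6),

$$\mathcal H(w,\delta q)=\langle w,M_\beta\ell(\delta)\rangle .$$

Thus (13) says that $\mathcal H(\delta q,\delta q)=0$, which places $\delta q$ in the kernel of $\mathcal H$. So $M_\beta\ell(\delta)$ is orthogonal to every zero-sum vector. By (7), it is also orthogonal to $q$, and therefore it vanishes. By (12), $M_\beta E=0$. That is,

$$a_x=\beta\langle W_x,b\rangle\qquad\text{for all }(a,b)\in E,\ x\in S. \tag{14}$$

*Step 2: proof of (c).* Fix a point $q^0$ of the cell, with decoder $r^0$. The partial derivatives of $(\log q,\log r)$ take values in $E$, so throughout the cell

$$\big(\log(q/q^0),\ \log(r/r^0)\big)\in E. \tag{15}$$

If $V_\beta$ is infinite, then $q$ is non-constant on some cell. As $q$ sums to one, at least two of its coordinates $q(x)$ are non-constant. For each such $x$, Equation (15) and Lemma 2(a) give a rational $(a,b)\in E$ with $a_x\ne0$. By (14), $1/\beta=\langle W_x,b\rangle/a_x$.

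*Step 3: replacing real exponents by rational ones.* Return to an arbitrary cell. For $x\in S$, consider

$$K_x:=\{k\in\mathbb R_{\ge0}^{N}:\ \langle k,b\rangle=a_x\text{ for all }(a,b)\in E\}.$$

This polyhedron is rational by Lemma 2(a), and it contains $\beta W_x$ by (14). Its intersection with a large integer cube is a polytope with rational vertices. Hence $\beta W_x$ is a convex combination, with positive weights, of finitely many rational points $k^{x,i}\in K_x$.

Let $n$ be a common denominator of all the $k^{x,i}$, and define monomials

$$m_{x,i}(r):=q^0(x)^n\,(r/r^0)^{n k^{x,i}}$$

in the variables $r(y)$, $y\in N$. Their exponents are non-negative integers. By (15),

$$q(x)^n=m_{x,i}(r)\quad\text{on the cell, for all }x\in S\text{ and all }i. \tag{16}$$

Conversely, suppose that at some $r\in\Delta[\mathcal Y]$ the values $m_{x,i}(r)$ do not depend on $i$. They then equal their weighted geometric mean, so

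$$m_{x,i}(r)=q^0(x)^n\,(r/r^0)^{n\beta W_x}=\big(c_x\,r^{\beta W_x}\big)^n. \tag{17}$$

*Step 4: proof of (a).* Let $\mathcal A$ be the affine space of vectors $z$ in the complex span of $\Lambda$ that are supported in $S$ and satisfy $\sum_xz_x=1$. Let $\mathcal A'$ be its image under $z\mapsto(z_x^n)_{x\in S}$. This map is a finite morphism, so $\mathcal A'$ is a complex algebraic set. Taking real and imaginary parts of its equations shows that

$$V':=\big\{r\in\Delta[\mathcal Y]:\ m_{x,i}(r)=m_{x,1}(r)\text{ for all }x,i,\ \text{ and }\ (m_{x,1}(r))_{x\in S}\in\mathcal A'\big\}$$

is algebraic. By (16), it contains the cell's decoders.

We claim that $V'\subset V_\beta$. For $r\in V'$, Equation (17) provides $z\in\mathcal A$ with $|z_x|=c_xr^{\beta W_x}$ for $x\in S$. Hence

$$1=\sum_{x\in S}\operatorname{Re}z_x\le\sum_{x\in S}|z_x|\le F(r)\le1.$$

Equality throughout means that $F(r)=1$ and $z=q_r$. So $q_r\in\Gamma\cap\Lambda$, and $r=q_rW\in V_\beta$. Thus $V_\beta$ is the union of the finitely many sets $V'$, and is algebraic.

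*Step 5: proof of (b).* If $W$ is positive, then $N=\mathcal Y$. The plain average $k^x$ of the points $k^{x,i}$ is then a rational point of $K_x$ with all its coordinates positive. After enlarging $n$, Equation (15) shows that, on the cell, each $q(x)^n$ equals a monomial in $r$ which is divisible by $u$.

Consider the product

$$\prod_\zeta\Big(1-\sum_{x\in S}\zeta_xz_x\Big)$$

over all tuples $\zeta$ of $n$-th roots of unity. By its symmetries, it is a real polynomial in the $z_x^n$. Its constant term is $1$, and it vanishes at $z=q$. Substituting the above monomials for the $z_x^n$ gives a polynomial of the form $1-uh$ that vanishes on the cell's decoders. The product of these polynomials over all cells has the same form, and vanishes on $V_\beta$. ∎

The proof uses nothing about $\Lambda$ except that it is a subspace. Taking $\Lambda=\mathbb R^{\mathcal X}$ gives a statement of independent interest. For any homogeneous sum of monomials with positive coefficients and non-negative *real* exponents, the maximizers on the simplex form an algebraic set.

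Optimality is essential here. To see this, take three labels, $v:=\frac13(1,\sqrt2,-1-\sqrt2)$, and

$$F(r)=\Big(\sum_yr(y)\Big)^3+3u(r)\,\big(r^{v}+r^{-v}-2\big).$$

The term $-6u$ cancels against the cube, so $F$ has the form (11), with $\beta=3$ and eleven input symbols. In the open simplex, $F=1$ exactly on the transcendental curve $r^v=1$. The second summand vanishes there to second order. Hence, on this curve,

$$(q_rW)(y)=\tfrac13\, r(y)\,\frac{\partial F}{\partial r(y)}=r(y).$$

Let the source be the average of finitely many of these $q_r$ that span the rest. By (5), every point of the curve is then the decoder of a cluster. These points minimize $F$ rather than maximize it.

Algebraicity also implies that sliding of optimal clusters is always visible in the information plane. The reason is that entropy cannot be linear along an algebraic curve; see Appendix C for the proof.

**Corollary 8.** *If $V_\beta$ is infinite, then the IB curve has a linear segment of slope $1/\beta$ and of positive length.*

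### 5.3 Every algebraic set occurs

We now reverse Theorem 7. The tool is Pólya's theorem [12, Section 2.24]: if a homogeneous polynomial is positive on $\Delta[\mathcal Y]$, then its product with a high enough power of $\sum_yr(y)$ has only positive coefficients.

**Theorem 9.** *Let $|\mathcal Y|\ge2$, and let $V\subset\Delta[\mathcal Y]$ be non-empty and algebraic. Then $V=V_\beta$ for some finite IB problem with a rational channel, at an integer $\beta$. If $uh=1$ on $V$ for some real polynomial $h$, then all the channel's entries can be taken positive.*

*Proof.* Let $g\ge0$ be a polynomial whose zero set in $\Delta[\mathcal Y]$ is $V$.

Suppose first that we have a homogeneous polynomial $F=\sum_kc_kr^k$ of degree $\beta\ge1$, with all $c_k>0$, such that $F\le1$ on the simplex with equality exactly on $V$. Let $\mathcal X$ be its set of exponents, and put $W_k:=k/\beta$. Then $F$ is the function (11), and $c$ is admissible.

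Let $p$ be the average of finitely many points of $\Gamma$ whose linear span contains $\Gamma$. A symbol $k$ with $p(k)=0$ has $r^k=0$ throughout $V$. It can be deleted without changing $F$ on $V$ or increasing it elsewhere. By Lemma 6(c), the chosen points are optimal clusters, and hence so is all of $\Gamma$. By Lemma 6(a), $V_\beta=V$.

It remains to construct $F$. For the first claim, take $\varepsilon>0$ so small that $1-\varepsilon g$ is positive on the simplex. Homogenize it using $\sum_yr(y)$, and apply Pólya's theorem. Neither operation changes its values on the simplex.

For the second claim, it suffices to find a polynomial $f$, positive on the simplex, with $uf\le1$ there and equality exactly on $V$. Applying Pólya's theorem to $f$ and then multiplying by $u$ yields an $F$ whose exponents are all positive.

Put $f_1:=h(2-uh)$, so that $uf_1=1-(1-uh)^2$. Since $u\le\frac14$ on the simplex, $f_1=1/u\ge4$ on $V$. Thus $O:=\{f_1-g>1\}$ is a relatively open neighborhood of $V$. Let

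$$f_0:=\max\{f_1-g,\,1\}.$$

Then $f_0\ge1$, and $uf_0<1$ off $V$. Furthermore, $f_0=f_1+g\sigma_0$, where $\sigma_0$ equals $-1$ on $O$ and $(f_0-f_1)/g$ off $V$. These definitions agree on their overlap, so $\sigma_0$ is continuous.

Approximate $\sigma_0$ uniformly by a polynomial $\sigma$, and set $f:=f_1+g\sigma$. For a close enough approximation, $f>0$ on the simplex, $uf<1$ on the compact complement of $O$, and $\sigma<0$ on $O$. On $O$, the identity

$$uf=1-(1-uh)^2+ug\sigma$$

shows that $uf\le1$. Equality requires $uh=1$ and $ug=0$, which hold together exactly on $V$. ∎

For an explicit example, take three labels, write $\Sigma:=\sum_yr(y)$, and let

$$F=60\,u\,\big(\Sigma^5-15\,u\,\Sigma^2\big).$$

In the parenthesized factor, the exponents $(5,0,0)$, $(4,1,0)$, $(3,2,0)$, $(3,1,1)$ and $(2,2,1)$ have coefficients $1,5,10,5$ and $0$, respectively, as do their permutations. On the simplex, $F=1-(1-30u)^2$. We obtain a problem with $18$ input symbols, whose channel entries are all positive multiples of $\frac18$. Its optimal decoders at $\beta=8$ form the oval

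$$r(1)\,r(2)\,r(3)=\tfrac1{30}.$$

In contrast, no channel of full support has an ellipse for its set of optimal decoders. On an ellipse, some coordinate has the form $r(y)=\alpha_0+\alpha_1\cos(t-t_0)$ with $\alpha_1\ne0$. The identity $uh=1$ would extend to all complex $t$, including the zeros of this coordinate.

## 6 Concluding remarks

A finite IB problem is an RD problem on a continuous reproduction alphabet, and [1] suggests that it is inherently infinite-dimensional. At a fixed $\beta$, our results delimit when the continuum is really needed. This happens for at most finitely many values, all of them in $\mathbb Q(W)$, and one finite list serves every source. Elsewhere, a root can fail to be isolated only by reweighting its clusters. At a resonant value, the optimal decoders can form any algebraic set, and nothing else. Such sliding is not described by the merging, vanishing or exchange of finitely many clusters, and it occurs even for channels of full support.

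Several matters are left open. The constant in Theorem 4 is not explicit, and we give no procedure for deciding which elements of $\mathbb Q(W)$ are resonant for a given channel. Theorem 7 classifies optimal clusters only, while sub-optimal ones can follow transcendental curves. Finally, isolation of a root is weaker than non-singularity of its Jacobian. Corollary 5 therefore does not settle [1, Conjecture 5], nor does it bound the conditioning of root-tracking near a resonance.

# Appendix

## A Proof of Lemma 2, on logarithmic derivatives

We use the following result [17, Proposition 4]; cf. [3]. Let $k\subset K$ be fields of characteristic zero, let $\gamma_1,\dots,\gamma_m\in k$ be linearly independent over $\mathbb Q$, and let $g_1,\dots,g_m\in K$ be non-zero. If $\sum_i\gamma_i\,\delta g_i/g_i=0$ for every $k$-linear derivation $\delta$ of $K$, then each $g_i$ is algebraic over $k$.

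(a) Write a relation as $\gamma=\sum_i\gamma_i\kappa_i$, with integer vectors $\kappa_i$ and real numbers $\gamma_i$ that are linearly independent over $\mathbb Q$. Let $g_i$ be the product of the functions $q_j(x)$ and $r_j(y)$, raised to the exponents $\kappa_i$. Then $\delta g_i/g_i=\langle\kappa_i,\ell(\delta)\rangle$.

By the above result, each $g_i$ is algebraic over $\mathbb R$, and so it is annihilated by every $\delta\in\mathcal D$. Each $\kappa_i$ is therefore a relation. Hence the space of relations has a rational basis, and so does its orthogonal complement.

(b) For non-zero $f\in\mathcal M$, direct calculation gives

$$\partial_i\Big(\frac{\delta f}f\Big)-\delta\Big(\frac{\partial_if}f\Big)=\frac{[\partial_i,\delta]f}{f}.$$

As $A$ is constant and $A\ell(\partial_i)=0$, it follows that $\partial_i\big(A\ell(\delta)\big)=A\ell([\partial_i,\delta])$. So $AL$ is closed under each $\partial_i$.

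Consider the basis of $AL$ in reduced row echelon form. A partial derivative of a basis vector lies in $AL$ and vanishes at every pivot coordinate, so it is zero. The basis is thus constant, and $AL=R_{\mathcal M}$ for a real subspace $R$.

If a real vector $\gamma$ is orthogonal to $R$, then $A^{\mathsf T}\gamma$ is a relation, and so $\gamma$ is orthogonal to $AE$. Therefore $AE\subset R$, which gives $(AE)_{\mathcal M}\subset AL$. The reverse inclusion follows from $L\subset E_{\mathcal M}$. ∎

## B Proof of Lemma 6, on the conditions for optimality

For $q\in\Delta[\mathcal X]$ and $r\in\Delta[\mathcal Y]$ with $F(r)>0$, expanding the logarithms gives

$$D_{KL}[q\,\|\,q_r]-\log F(r)=\psi(q)+\beta D_{KL}[qW\,\|\,r], \tag{18}$$

where the two sides are infinite simultaneously. Note that $F(qW)>0$ for every $q$.

(a) Taking $r=qW$ in (18) shows that $F\le1$ implies $\psi\ge0$. It also shows that $\psi(q)=0$ then forces $F(qW)=1$ and $q=q_{qW}$, so that $q\in\Gamma$.

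Taking $q=q_r$ shows, conversely, that $\psi\ge0$ implies $F\le1$. It also shows that $F(r)=1$ then forces $\psi(q_r)=0$ and $q_rW=r$.

(b) Put $\varphi(q):=\beta H(qW)-H(q)$. The Lagrangian of a decomposition is

$$\mathcal L=\sum_j\mu_j\varphi(q_j)-\varphi(p).$$

By compactness and Carathéodory's theorem, the sum attains its minimum, which is the lower convex envelope of $\varphi$ at $p$. As $p$ is interior, the envelope has a supporting affine function there. On the simplex, this function can be written as $\langle\log c,\cdot\rangle$ for a positive $c$. Then $\psi\ge0$, so $c$ is admissible. The clusters of an optimal decomposition are zeros of $\psi$, and so they lie in $\Gamma$.

(c) We have $\mathcal L=\sum_j\mu_j\psi(q_j)-\psi(p)$. The sum is non-negative, and it vanishes exactly when all the $q_j$ lie in $\Gamma$. Such a decomposition exists by assumption, which proves the first claim.

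For the second, average finitely many optimal decompositions to obtain one whose clusters span $\Lambda$. By (5), any $q\in\Gamma\cap\Lambda$ can be inserted into it, and the result is again optimal. ∎

## C Proof of Corollary 8, on linear curve segments

We use Ax's theorem [3, Theorem 3] in the following form. If $\xi_1,\dots,\xi_m$, with $m\ge1$, are real-analytic functions on an interval and are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\,\mathbb R(\xi_1,\dots,\xi_m,e^{\xi_1},\dots,e^{\xi_m})\ge m+1 .$$

The optimal roots at $\beta$ map to the intersection of the IB curve with its supporting line of slope $1/\beta$. Their image is convex, since decompositions can be averaged. It therefore suffices to show that they do not all have the same value of

$$I(X;\hat X)=H(p)-\sum_j\mu_jH(q_j).$$

Suppose that they do. By averaging, any finitely many optimal clusters appear together in one optimal root. A linear dependence $\sum_j\nu_jq_j=0$ among them allows its weights to be perturbed by $\varepsilon\nu$, and so $\sum_j\nu_jH(q_j)=0$. Hence $-H$ agrees with a linear function $\langle\lambda,\cdot\rangle$ on the set of optimal clusters.

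By Step 4 in the proof of Theorem 7, this set is semialgebraic, since $q_r(x)^n$ is a polynomial in $r$ on each $V'$. Being infinite, it contains a non-constant analytic semialgebraic arc $q(t)$ of constant support $S$ [7, Section 2.9]. The field $\mathbb R(q)$ generated by the arc's coordinates has transcendence degree one.

Choose among the functions $\log q(x)$, $x\in S$, a maximal subfamily $\xi_1,\dots,\xi_m$ that is $\mathbb Q$-linearly independent modulo constants. Then $m\ge1$, and

$$\log q=e_0+\sum_{i=1}^m\xi_ie_i$$

for constant vectors $e_i\in\mathbb R^S$. Each $e^{\xi_i}$ lies in $\mathbb R(q)$. By Ax's theorem, the $\xi_i$ are therefore algebraically independent over $\mathbb R(q)$. However, the identity $-H(q)=\langle\lambda,q\rangle$ reads

$$\langle q,e_0-\lambda\rangle+\sum_{i=1}^m\xi_i\langle q,e_i\rangle=0 .$$

So $\langle q,e_i\rangle=0$ for every $i\ge1$, and hence $\langle q',e_i\rangle=0$. Consequently,

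$$\sum_{x\in S}\frac{q'(x)^2}{q(x)}=\langle q',(\log q)'\rangle=\sum_{i=1}^m\xi_i'\,\langle q',e_i\rangle=0 .$$

The arc is thus constant, a contradiction. ∎
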